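\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theo}{\textsc{Theorem}}[section]
\newtheorem{prop}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bL}{\mathbb L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Order statistics of independent random fields:\\ how much of the point process do they retain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Pi$ be the Poisson point process of log-normal functions on $[0,1]^p$ underlying a Brown--Resnick field, and let $M^1\geq M^2\geq\cdots$ be its pointwise order statistics. Dombry and Eyi-Minko deduce convergence of order statistics from convergence of point processes. We study how far this step can be reversed. We assume that $p\geq2$ and that the variogram $\Gamma$ satisfies a H\"older bound and a matching spectral lower bound, as does $|s-t|^{2H}$ for every $H\in(0,1)$. We prove that the whole sequence $(M^r)_{r\geq1}$ determines $\Pi$ almost surely, and that no finite part of it does. More precisely, the smallest error probability in recovering from $M^1,\dots,M^r$ the atom which is largest at a site $t_0$ is
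\[
\exp\Big\{-(1+o(1))\frac{(\log r)^2}{2\max_t\Gamma(t_0,t)}\Big\},\qquad r\to\infty.
\]
The main tool is a theorem on the underlying Gaussian field: at almost every level, only finitely many contours separate two given points, and the parity of their number tells whether the field lies on the same side of the level at both points. A Brownian example shows that neither the condition $p\geq2$ nor the spectral bound can be dropped.
\end{abstract}

\noindent{\bf Key words:} extreme value theory; order statistics; Brown--Resnick process; fractional Brownian field; level sets; minimax lower bound.\\
{\bf AMS Subject classification. Primary:} 60G70 \ {\bf Secondary:} 60G60, 60G15, 60G55

\section{Introduction}

For a sample of real numbers, the empirical measure and the list of order statistics carry the same information. For a sample of functions this is no longer clear. Sorting the values at each site erases the labels, and where two functions meet, the sorted values do not show whether they cross or merely touch. Can the functions nevertheless be recovered? If so, how many order statistics are needed?

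These questions arise from the point process approach to functional extremes of Dombry and Eyi-Minko \cite{DE11}. For each $n$, let $X_{1n},\dots,X_{nn}$ be independent copies of a nonnegative continuous process $X_n$ on a compact space $T$. Put $\beta_n=\sum_{i=1}^n\delta_{X_{in}}$, and let $M_n^r(t)$ be the $r$-th largest of the values $X_{in}(t)$. Under the regular variation condition
\begin{equation}\label{eq:RV}
n\bP[X_n\in\,\cdot\,]\stackrel{w^\sharp}{\longrightarrow}\nu ,
\end{equation}
with $\nu$ carried by the nonzero continuous functions, $\beta_n$ converges weakly to a Poisson point process $\Pi$ with intensity $\nu$. Theorem 5.1 of \cite{DE11} deduces that, for each fixed $r$, $(M_n^1,\dots,M_n^r)$ converges to the first $r$ order statistics $(M^1,\dots,M^r)$ of $\Pi$. Theorem 6.1 of \cite{DE11}, which follows Kabluchko \cite{K11}, verifies \eqref{eq:RV} for log-normal arrays. The limit $M^1$ is then a Brown--Resnick process \cite{BR77,KSH09}.

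Our aim is to measure what is lost in passing from $\Pi$ to its order statistics in this log-normal model. We do not use the additional time variable of \cite{DE11}, along which the atoms would be seen to arrive one by one. We take $T=[0,1]^p$ and a variogram of fractional type with index $H\in(0,1)$, in the sense of Assumption (A) below. For $p\geq2$ we obtain the following.
\begin{itemize}
\item The sequence $(M^r)_{r\geq1}$ determines $\Pi$ (Theorem \ref{th:rec}). Hence, under \eqref{eq:RV}, convergence in probability of all the order statistics is equivalent to convergence in probability of $\beta_n$ (Theorem \ref{th:conv}).
\item The first $r$ order statistics never suffice, even to approximate the single atom that is largest at a given site. We prove a lower bound on the error probability of any procedure, and an upper bound with the same logarithmic asymptotics (Theorem \ref{th:risk}).
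\end{itemize}
For Brownian motion on $[0,1]$, the error does not tend to zero (Proposition \ref{pr:bm}). Other processes on the line are not treated here.

The recovery rests on a parity rule (Theorem \ref{th:contour}). In dimension $p\geq2$, the zero set of the difference of two atoms has only finitely many components separating two given points, and each of them is a true crossing. The signs can therefore be read from the zero set, however rough the field is. To prove finiteness, we observe that two separating contours with little volume between them can be joined at many places by a small bump. Each of these bumps is pivotal for a monotone functional of the field, whereas the expected total influence of the bumps is small.

The atoms that contribute to a max-stable field, and the tessellation they induce, were studied by Dombry and Eyi-Minko \cite{DE13} and by Dombry and Kabluchko \cite{DK18}. There they are defined from $\Pi$. Theorem \ref{th:rec} shows that, in our setting, they are functions of the order statistics. The loss of labels for colliding Brownian particles is classical, see Harris \cite{H65}. Recovery of signs from absolute values is known for classes of very regular functions, see Alaifari {\it et al.} \cite{ADGT}. For rough random fields, the closest work we know is that of Kendall \cite{K80}, who showed that the nontrivial contours of L\'evy's Brownian motion cover a null set, and of Dalang and Mountford \cite{DM01} on curves in the level sets of additive Brownian motion. We have not found the finiteness statement or the parity rule in the literature. They contrast with the planar Gaussian free field, formally the case $H=0$, whose excursion clusters carry independent signs \cite{ALS}.

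Several tools are borrowed. The contour tree is due to Kronrod \cite{K50}, and our monotone functional is a three-point quasi-state in the sense of Aarnes \cite{A93}. The influence bound is a Gaussian form of Russo's formula \cite{R81}. Counting pivotal places to control the number of large clusters goes back to Aizenman, Kesten and Newman \cite{AKN}. The lower bound uses Le Cam's two-point method.

Section 2 describes the model and the topological tools. Section 3 proves the parity rule, and Section 4 applies it to the recovery of $\Pi$. Section 5 gives the sharp bound for finitely many order statistics. Section 6 contains the Brownian example.

\section{Preliminaries on log-normal point processes and contours}

\subsection{The model}

Let $T=[0,1]^p$ and fix $t_0\in T$. We write $\C(T)$ for the continuous real functions on $T$, with the uniform norm $\|\cdot\|$. Let $W$ be a centered Gaussian field with $W(t_0)=0$ and variogram $\Gamma(s,t)=\E[(W(s)-W(t))^2]$.

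\medskip\noindent{\bf Assumption (A).} {\it There are $H\in(0,1)$, constants $c,C>0$ and a symmetric measure $\Lambda$ on $\R^p$ such that, for $s,t\in T$,
\[
\Gamma(s,t)=\int_{\R^p}|e^{i\xi\cdot s}-e^{i\xi\cdot t}|^2\,\Lambda(d\xi)\leq C|s-t|^{2H},
\]
and $\Lambda(d\xi)\geq c\,(1+|\xi|)^{-p-2H}d\xi$.}
\medskip

This holds for $\Gamma(s,t)=|s-t|^{2H}$ and for the Mat\'ern variogram with smoothness $H$. Under (A), $\Gamma(s,t)>0$ for $s\neq t$, and we take a version of $W$ whose paths are H\"older continuous of every order less than $H$.

Let $h$ be a smooth compactly supported function, written as $h(t)=\int e^{i\xi\cdot t}\hat h(\xi)d\xi$. By the spectral bound, $h-h(t_0)$ belongs to the Cameron--Martin space of $W$. Its norm there, denoted by $\|h\|_{\cH}$, satisfies
\[
\|h\|_{\cH}^2\leq c^{-1}\int(1+|\xi|)^{p+2H}|\hat h(\xi)|^2d\xi .
\]
In particular, for a fixed smooth compactly supported $\chi$,
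\begin{equation}\label{eq:bump}
\big\|\chi\big((\cdot-z)/R\big)\big\|_{\cH}\leq C_\chi R^{-H},\qquad z\in\R^p,\ 0<R\leq1 .
\end{equation}
The Cameron--Martin formula reads
\begin{equation}\label{eq:CM}
\E[\Phi(W+h-h(t_0))]=\E[\Phi(W)L_h],
\end{equation}
where $\log L_h+\frac12\|h\|_{\cH}^2$ is a centered Gaussian variable with variance $\|h\|^2_{\cH}$, linear in $h$.

Let $U_1>U_2>\cdots$ be the points of a Poisson process on $\R$ with intensity $e^{-u}du$. Let $W_1,W_2,\dots$ be independent copies of $W$, independent of the $U_i$. Put
\[
f_i=U_i+W_i-\tfrac12\Gamma(t_0,\cdot),\qquad Y_i=e^{f_i},\qquad \Pi=\sum_{i\geq1}\delta_{Y_i}.
\]
The intensity $\nu$ of $\Pi$ is the limit measure in Theorem 6.1 of \cite{DE11}. For instance, that theorem gives \eqref{eq:RV} for the log-normal array built on the correlations $\exp\{-\Gamma/(4\log n)\}$. We denote by $M^r(t)$ the $r$-th largest of the values $Y_i(t)$, and put $m^r=\log M^r$. Note that $Y_1$ is the atom which is largest at $t_0$.

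There are constants $c_\pm\in(0,\infty)$ such that, for $y\in\R$,
\begin{equation}\label{eq:count}
\begin{aligned}
&\#\{i:\ \max f_i\geq-y\}\ \text{ is Poisson with mean }c_+e^y,\\
&\#\{i:\ \min f_i\geq-y\}\ \text{ is Poisson with mean }c_-e^y.
\end{aligned}
\end{equation}
Thus only finitely many $f_i$ exceed any given level, each $m^r$ is continuous, and $\max m^r\to-\infty$ almost surely.

\subsection{Contours of a continuous function}

Fix a closed cube $Q\subseteq T$ and two distinct points $x_0,y_0$ in its interior. A set $S\subseteq Q$ {\it separates} $x$ from $y$ if every connected subset of $Q$ containing $x$ and $y$ meets $S$. This includes the case where $x$ or $y$ belongs to $S$. A {\it contour} of $f\in\C(Q)$ is a connected component of a level set of $f$.

We use the following classical theorem. The space $\cT$ of contours of $f$, with the quotient topology, is a dendrite (a locally connected continuum with no simple closed curve), and preimages of connected sets under the quotient map $\pi:Q\to\cT$ are connected. This is due to Kronrod \cite{K50} for the square. In any dimension it follows from the monotone-light factorization \cite{W42}: $\cT$ is a unicoherent locally connected continuum of dimension at most one, hence a dendrite \cite{K68}.

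\begin{prop}\label{pr:tree}
Let $f\in\C(Q)$ with $f(x_0)\neq f(y_0)$. The contours that separate $x_0$ from $y_0$ can be indexed bijectively as $(\gamma_s)_{s\in[0,1]}$, with $x_0\in\gamma_0$ and $y_0\in\gamma_1$, in such a way that:
\begin{enumerate}[i)]
\item the value $\varphi(s)$ of $f$ on $\gamma_s$ is continuous in $s$, and $\bigcup_{s\in I}\gamma_s$ is connected for every interval $I$;
\item there is a continuous map $\psi:Q\to[0,1]$, equal to $s$ on $\gamma_s$, such that a connected set $K\subseteq Q$ meets $\gamma_s$ whenever $\psi(K)$ contains $s$ and at least one other point.
\end{enumerate}
\end{prop}

\begin{pf}{Proposition \ref{pr:tree}}
Let $J$ be the arc of $\cT$ from $\pi(x_0)$ to $\pi(y_0)$. Identify it with $[0,1]$ and put $\gamma_s=\pi^{-1}(s)$. Then i) is clear.

Let $\rho:\cT\to J$ be the first point map. It is a continuous retraction, constant on each component of $\cT\setminus J$ (see \cite[Chapter X]{N92}). Put $\psi=\rho\circ\pi$. The set $\rho^{-1}(s)\setminus\{s\}$ is both open and closed in $\cT\setminus\{s\}$. Hence a connected subset of $\cT$ that meets $\rho^{-1}(s)$ and avoids $s$ is contained in $\rho^{-1}(s)$. Applied to $\pi(K)$, this gives ii).

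By ii), each $\gamma_s$ separates $x_0$ from $y_0$. Any other contour misses the connected set $\pi^{-1}(J)$, and so does not separate them.
\end{pf}

For $x\in Q$, let $\cS_x$ be the family of compact connected sets $S\subseteq Q$ that separate each of the three pairs $(x_0,y_0)$, $(x_0,x)$ and $(x,y_0)$. It contains $Q$. Define
\[
\zeta_x(f)=\sup_{S\in\cS_x}\min_S f,\qquad f\in\C(Q).
\]
The functional $\zeta_x$ is nondecreasing, and $\zeta_x(f+\ell)=\zeta_x(f)+\ell$ for every constant $\ell$. In particular it is $1$-Lipschitz.

\begin{prop}\label{pr:zeta}
For $S\in\cS_x$ we have $\min_Sf\leq\zeta_x(f)\leq\max_Sf$. If $f(x_0)\neq f(y_0)$, then $\zeta_x(f)=\varphi(\psi(x))$. The map $(x,f)\mapsto\zeta_x(f)$ is continuous.
\end{prop}

\begin{pf}{Proposition \ref{pr:zeta}}
We first show that any two sets $S,S'\in\cS_x$ intersect. Otherwise $S'$ lies in a component $V$ of $Q\setminus S$, and $V$ contains at most one of the three points. Since $Q$ and $S$ are connected, so is $Q\setminus V$. This set avoids $S'$ and contains two of the three points, a contradiction. The inequalities follow.

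By Proposition \ref{pr:tree}, $\gamma_{\psi(x)}\in\cS_x$, which gives the formula for $\zeta_x(f)$. Thus $x\mapsto\zeta_x(f)$ is continuous for a dense set of functions $f$, and the Lipschitz property yields joint continuity.
\end{pf}

\section{Level sets of Gaussian fields}

Let $\bL$ be the $\sigma$-finite measure on $\C(T)$ given by
\[
\bL(A)=\int_\R\bP[W-\ell\in A]\,d\ell .
\]
A statement about the zero set of $\bL$-almost every function is a statement about almost every level set of $W$. We keep $Q$, $x_0$, $y_0$ as in Section 2.2.

\begin{theo}\label{th:contour}
Assume (A) and $p\geq2$. For $\bL$-almost every $f$, the following hold.
\begin{enumerate}[i)]
\item The number $N$ of components of $\{f=0\}\cap Q$ that separate $x_0$ from $y_0$ is finite.
\item The product $f(x_0)f(y_0)$ is nonzero and has sign $(-1)^N$.
\item There is a finite set $F\subset Q$ that meets every closed subset of $\{f=0\}\cap Q$ separating $x_0$ from $y_0$.
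\end{enumerate}
\end{theo}

We need two lemmas. The first bounds the total influence of a family of bumps with small Cameron--Martin norm.

\begin{lemma}\label{le:russo}
Assume (A). Let $\zeta:\C(T)\to\R$ be nondecreasing, with $\zeta(f+\ell)=\zeta(f)+\ell$ for all constants $\ell$. Let $h_1,\dots,h_n$ be nonnegative, smooth and compactly supported, with $\sum_ih_i\leq b$ and $\|h_i\|_{\cH}\leq\kappa\leq1/2$. Then
\[
\sum_{i=1}^n\E\big[\zeta(W+h_i)-\zeta(W-h_i)\big]\leq 4b+2nb\,e^{-1/(8\kappa^2)} .
\]
\end{lemma}

\begin{pf}{Lemma \ref{le:russo}}
For $u\in\R^n$, put $\Phi(u)=\E[\zeta(W+\sum_iu_ih_i)]$. Since $\zeta(W)$ is square integrable, \eqref{eq:CM} shows that $\Phi$ is smooth. For $v>0$ we have $\Phi(v,\dots,v)-\Phi(0)\leq vb$, and therefore
\begin{equation}\label{eq:sumder}
\sum_i\partial_i\Phi(0)\leq b .
\end{equation}

Fix $i$, $|v|\leq1$ and $\delta>0$. The functional $g(f)=\delta^{-1}[\zeta(f+\delta h_i)-\zeta(f)]$ takes values in $[0,b]$, and it does not change when a constant is added to $f$. With $L=L_{vh_i}$, formula \eqref{eq:CM} gives
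\[
\E[g(W+vh_i)]=\E[g(W)L]\leq2\,\E[g(W)]+b\,\E[L\mathbf 1_{\{L>2\}}].
\]
Under the measure $L\,d\bP$, the variable $\log L$ is Gaussian with mean at most $1/8$ and variance at most $\kappa^2$. As $\log2-1/8>1/2$, the last expectation is at most $e^{-1/(8\kappa^2)}$. Letting $\delta\to0$, we obtain
\[
\partial_i\Phi(ve_i)\leq2\,\partial_i\Phi(0)+b\,e^{-1/(8\kappa^2)},
\]
where $e_i$ is the $i$-th basis vector. Integrate over $v\in[-1,1]$, sum over $i$ and use \eqref{eq:sumder}.
\end{pf}

The second lemma is deterministic. For $\eta>0$, let $\Delta$ be the $(p-1)$-dimensional disc of vectors $v$ orthogonal to $y_0-x_0$ with $|v|<\eta$. Let $I_v$ be the segment from $x_0+v$ to $y_0+v$. We write $|\cdot|$ for Lebesgue measure in the appropriate dimension.

\begin{lemma}\label{le:bridge}
Let $p\geq2$ and $f\in\C(Q)$ with $f(x_0)\neq f(y_0)$. Suppose that the balls of radius $\eta$ centered at $x_0$ and $y_0$ lie in $Q$ and contain no zero of $f$. Let $s<s'$ be two zeros of $\varphi$, and put $V=\{s<\psi<s'\}$. Then, for all $v$ in a subset of $\Delta$ of measure at least $|\Delta|/2$, there is a segment $\sigma_v\subseteq I_v$ such that:
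\begin{enumerate}[i)]
\item $\sigma_v$ contains a zero of $f$ and has length at most $2|V|/|\Delta|$;
\item if $h$ is continuous and nonnegative, and $h\geq|f|$ on $\sigma_v$, then
\[
\zeta_x(f-h)\leq0\leq\zeta_x(f+h)\qquad\text{for all }x\in V .
\]
\end{enumerate}
\end{lemma}

\begin{pf}{Lemma \ref{le:bridge}}
We have $0<s<s'<1$, and the two balls avoid $\gamma_s$ and $\gamma_{s'}$. By Proposition \ref{pr:tree} ii), $\psi<s$ on the first ball and $\psi>s'$ on the second. Hence each $I_v$ contains a closed segment $\sigma_v$ at whose endpoints $\psi$ equals $s$ and $s'$, and whose other points lie in $V$. By Proposition \ref{pr:tree} ii) again, $\sigma_v$ meets both $\gamma_s$ and $\gamma_{s'}$. Its length is at most that of $I_v\cap V$, and $\int_\Delta|I_v\cap V|\,dv\leq|V|$. Markov's inequality gives i).

The set $S=\gamma_s\cup\sigma_v\cup\gamma_{s'}$ is compact and connected, and it separates $x_0$ from $y_0$. For $x\in V$, the contour $\gamma_s$ separates $x_0$ from $x$, and $\gamma_{s'}$ separates $x$ from $y_0$. Thus $S\in\cS_x$. Since $f-h\leq0\leq f+h$ on $S$, Proposition \ref{pr:zeta} gives ii).
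\end{pf}

\begin{pf}{Theorem \ref{th:contour}}
For $\bL$-almost every $f$, the numbers $f(x_0)$, $f(y_0)$ and $0$ are distinct, and $f$ is H\"older continuous of every order less than $H$. We only consider such $f$. By Proposition \ref{pr:tree}, $N$ is the number of zeros of $\varphi$.

\begin{itemize}
\item Proof of i).\\
Choose $\theta\in(\frac1{1+H},1)$ and then $\alpha\in(\theta H,H)$. Since $p\geq2$,
\begin{equation}\label{eq:exp}
\alpha+\theta(p-1)>\theta H+\theta>1 .
\end{equation}
Fix a smooth compactly supported function $\chi$ with values in $[0,1]$, equal to $1$ on the ball of radius $\sqrt p+1$ about the origin. For $k\geq1$, put $w_k=2^{-k}$ and $R_k=w_k^\theta$. Let $(z_{k,i})_i$ be the points of $R_k\mathbb Z^p$ within distance $R_k\sqrt p$ of $Q$, and define
\[
h_{k,i}=w_k^\alpha\,\chi\big((\cdot-z_{k,i})/R_k\big).
\]
There are at most $Cw_k^{-\theta p}$ such functions, and $\sum_ih_{k,i}\leq Cw_k^\alpha$. By \eqref{eq:bump}, $\|h_{k,i}\|_{\cH}\leq Cw_k^{\alpha-\theta H}$, which decreases geometrically in $k$. Set
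\[
G_k(f)=\int_Q\#\big\{i:\ \zeta_x(f-h_{k,i})\leq0\leq\zeta_x(f+h_{k,i})\big\}\,dx .
\]
Integrating over the level first and then applying Lemma \ref{le:russo}, we get, for large $k$,
\[
\int G_k\,d\bL=\int_Q\sum_i\E\big[\zeta_x(W+h_{k,i})-\zeta_x(W-h_{k,i})\big]dx\leq Cw_k^\alpha .
\]
By \eqref{eq:exp}, the series $\sum_kw_k^{\alpha+\theta(p-1)-1}$ converges. Hence, for $\bL$-almost every $f$,
\begin{equation}\label{eq:Gk}
w_k^{\theta(p-1)-1}G_k(f)\longrightarrow0 .
\end{equation}

Suppose now that $\varphi$ has infinitely many zeros. Choose $\eta$, depending on $f$, as in Lemma \ref{le:bridge}. Any $n+1$ zeros of $\varphi$ define $n$ disjoint nonempty open sets of the form $V=\{s<\psi<s'\}$. So there are such sets with arbitrarily small positive volume. Consequently, for infinitely many $k$, one of them satisfies $w_k/2<|V|\leq w_k$.

Take such a $k$, large. The segments $\sigma_v$ of Lemma \ref{le:bridge} have length at most $2w_k/|\Delta|\leq R_k$. Each contains a zero of $f$, and $f$ is H\"older continuous of some order larger than $\alpha$. Hence $|f|\leq w_k^\alpha$ on each of them. An endpoint of $\sigma_v$ is within distance $R_k\sqrt p$ of some $z_{k,i}$, and then $h_{k,i}=w_k^\alpha$ on $\sigma_v$. By Lemma \ref{le:bridge} ii), this index $i$ is counted in $G_k(f)$ for every $x\in V$.

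A given index arises in this way only for a set of $v$ of measure at most $CR_k^{p-1}$. So at least $|\Delta|/(2CR_k^{p-1})$ indices arise, and
\[
G_k(f)\geq\frac{|\Delta|}{4C}\,w_k^{1-\theta(p-1)}
\]
for infinitely many $k$. This contradicts \eqref{eq:Gk}.

\item Proof of ii).\\
Every local extreme value of the continuous function $x\mapsto\zeta_x(f)$ is its maximum or its minimum over $B\cap Q$, for some closed ball $B$ with rational center and radius. These maxima and minima form a countable family of continuous functionals of $f$ that commute with the addition of constants. Each of them vanishes only on an $\bL$-null set. Therefore, for $\bL$-almost every $f$,
\begin{equation}\label{eq:noext}
0\text{ is not a local extreme value of }\varphi\circ\psi .
\end{equation}
Since $\psi$ is continuous and onto, $0$ is then not a local extreme value of $\varphi$. So $\varphi$ changes sign at each of its zeros $s_1<\dots<s_N$. As $\varphi(0)=f(x_0)$ and $\varphi(1)=f(y_0)$, this proves ii).

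\item Proof of iii).\\
By \eqref{eq:noext}, the set $\{\psi=s_j\}$ has empty interior. Thus the closures of $\{\psi<s_j\}$ and $\{\psi>s_j\}$ cover the connected set $Q$, and they have a common point $z_j$. Put $F=\{z_1,\dots,z_N\}$.

Let $Z$ be a closed subset of $\{f=0\}\cap Q$ disjoint from $F$. Let $B_j$ be the intersection of $Q$ with a ball centered at $z_j$ that avoids $Z$. The interval $\psi(B_j)$ is a neighborhood of $s_j$, so $B_j$ meets $\gamma_s$ for all $s$ near $s_j$. By Proposition \ref{pr:tree} i), the set
\[
\bigcup_{s\notin\{s_1,\dots,s_N\}}\gamma_s\ \cup\ \bigcup_{j=1}^NB_j
\]
is connected. It contains $x_0$ and $y_0$ and avoids $Z$. Hence $Z$ does not separate $x_0$ from $y_0$.
\end{itemize}
\end{pf}

\section{Recovery of the point process}

\subsection{The whole sequence of order statistics}

\begin{theo}\label{th:rec}
Assume (A) and $p\geq2$.
\begin{enumerate}[i)]
\item There is a Borel map $\Psi$ such that $\Pi=\Psi(M^1,M^2,\dots)$ almost surely.
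\item For each $r\geq1$, there is a Borel map $\Psi_r$ such that $Y_1=\Psi_r(M^1,\dots,M^r)$ almost surely on the event $\{Y_1>M^r\text{ everywhere on }T\}$.
\end{enumerate}
\end{theo}

Theorem \ref{th:contour} handles the places where two atoms meet. We must also go around the places where three or more meet. Call a closed set $Z\subseteq T$ {\it thin} if it is nowhere dense and $V\setminus Z$ is connected for every connected open subset $V$ of the interior $T^\circ$. Removing sets one at a time shows that a finite union of thin sets is thin. A triple $(Q,x_0,y_0)$ as in Section 2.2 is called {\it rational} if $x_0$, $y_0$ and the vertices of $Q$ have rational coordinates.

\begin{lemma}\label{le:good}
Assume (A) and $p\geq2$. Almost surely, the sequence $(f_i)_{i\geq1}$ has the following properties.
\begin{enumerate}[a)]
\item For every $y\in\R$, only finitely many $f_i$ satisfy $\max f_i\geq y$.
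\item Distinct $f_i$ take distinct values at $t_0$ and at every rational point.
\item For $i\neq j$, the function $f_i-f_j$ satisfies the conclusions of Theorem \ref{th:contour} for every rational triple.
\item For distinct $i,j,k$, the set $Z_{ijk}=\{f_i=f_j=f_k\}$ is thin.
\end{enumerate}
\end{lemma}

\begin{pf}{Lemma \ref{le:good}}
Property a) follows from \eqref{eq:count}. For $i\neq j$, the variable $U_i-U_j$ has a density and is independent of $(W_i-W_j)/\sqrt2$, which is a copy of $W$. This gives b). It also shows that the law of $(f_i-f_j)/\sqrt2$ is absolutely continuous with respect to $\bL$, which gives c).

For d), fix a rational triple. The event that $Z_{ijk}\cap Q$ does not separate $x_0$ from $y_0$ is measurable, since it means that some polygonal path in $Q$ with rational vertices joins them and avoids $Z_{ijk}$. Condition on $U_i,U_j,W_i,W_j,W_k$. Then $f_i-f_j$ is fixed, and we choose a finite set $F$ for it as in Theorem \ref{th:contour} iii). The variable $U_k$ has a conditional density, so almost surely $f_k\neq f_i$ at all points of $F$. Thus $Z_{ijk}$ misses $F$ and does not separate $x_0$ from $y_0$ in $Q$.

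Almost surely this holds for all rational triples. By b), $Z_{ijk}$ contains no rational point, so it is nowhere dense. Let $V\subseteq T^\circ$ be open and connected. Two rational points of $V$ are linked by a finite chain of rational points, any two consecutive ones being interior to a rational cube contained in $V$. They therefore lie in the same component of $V\setminus Z_{ijk}$. Every component of this open set contains a rational point, so there is only one.
\end{pf}

\begin{lemma}\label{le:unique}
Let $(f_i)$ and $(f_i')$ be two sequences in $\C(T)$ with properties a)--d). Suppose that they have the same first $r$ pointwise order statistics $m^1,\dots,m^r$. If $f_i>m^r$ everywhere on $T$, then $f_i=f_k'$ for some $k$.
\end{lemma}

\begin{pf}{Lemma \ref{le:unique}}
Let $Z$ be the set of points at which $f_i$ coincides with at least two other members of the first sequence. By a) and d), $Z$ is a finite union of thin sets. So $\Omega=T^\circ\setminus Z$ is open, connected and dense in $T$. We claim that near each $t\in\Omega$, the function $f_i$ coincides with some $f'_k$.

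Since $f_i(t)>m^r(t)$, the multiplicity of the value $f_i(t)$ can be read from $m^1(t),\dots,m^r(t)$. It is thus the same in both sequences, and it equals one or two.

If it equals one, then by a) and continuity there are $q<r$ and $k$ such that $f_i=m^q=f_k'$ near $t$.

If it equals two, there are $q<r-1$, indices $j\neq i$ and $k\neq l$, and a rational cube $Q$ with $t$ in its interior, such that
\[
\{f_i(x),f_j(x)\}=\{m^q(x),m^{q+1}(x)\}=\{f'_k(x),f'_l(x)\},\qquad x\in Q .
\]
Put $D=f_i-f_j$ and $D'=f_k'-f_l'$. Then $|D|=|D'|$ on $Q$, and in particular $D$ and $D'$ have the same zero set there. The number $N$ in Theorem \ref{th:contour} depends only on this set. By c), $D(x_0)D(y_0)$ and $D'(x_0)D'(y_0)$ have the same sign for all rational $x_0\neq y_0$ interior to $Q$. By continuity, either $D=D'$ on $Q$ or $D=-D'$ on $Q$. Since also $f_i+f_j=f'_k+f'_l$, the function $f_i$ equals $f_k'$ on $Q$ or equals $f'_l$ on $Q$. This proves the claim.

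By b), the index $k$ in the claim is unique, hence locally constant in $t$. It is therefore constant on $\Omega$. As $\Omega$ is dense, $f_i=f'_k$ on $T$.
\end{pf}

\begin{pf}{Theorem \ref{th:rec}}
We realize the model on the Polish space of sequences $(U_i,W_i)_{i\geq1}$ and use the following fact. Let $S$ and $S'$ be Borel maps into Polish spaces. If $S'$ is constant on the fibers of $S$ within a Borel set $\mathcal G$, then $S'$ is a Borel function of $S$ almost surely on $\mathcal G$. Indeed, by Lusin's theorem, $\mathcal G$ is up to a null set an increasing union of compact sets on which $S$ and $S'$ are continuous. On each of them, $S'$ is a continuous function of $S$.

Let $\mathcal G$ be a Borel set of probability one on which a)--d) hold. By a), each $f_i$ lies above $m^r$ for $r$ large enough. By Lemma \ref{le:unique}, two elements of $\mathcal G$ with the same order statistics have the same atoms. This gives i).

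For ii), consider two elements of $\mathcal G\cap\{f_1>m^r\text{ on }T\}$ with the same $m^1,\dots,m^r$. Lemma \ref{le:unique} gives $f_1=f'_k$ for some $k$. Since $f'_k(t_0)=m^1(t_0)$, we have $k=1$.
\end{pf}

\subsection{Convergence of the empirical measures}

We can now reverse the step from point processes to order statistics in \cite{DE11}. As in that paper, point measures are endowed with the topology of $\sharp$-weak convergence, for which the bounded sets of functions are those bounded away from zero in norm. The resulting space is Polish.

\begin{theo}\label{th:conv}
Assume (A), $p\geq2$, and that the array $(X_{in})$ satisfies \eqref{eq:RV} with $\nu$ the intensity of $\Pi$. Suppose that the array and $\Pi$ are defined on the same probability space. Then $\beta_n\to\Pi$ in probability if and only if $\|M_n^r-M^r\|\to0$ in probability for every $r\geq1$.
\end{theo}

\begin{pf}{Theorem \ref{th:conv}}
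The map sending a point measure on the nonnegative continuous functions to its $r$-th order statistic is continuous. Indeed, deleting the atoms of norm less than $\varepsilon$ changes the order statistic by at most $\varepsilon$, and the $r$-th largest of finitely many numbers is a $1$-Lipschitz function of them. This proves the direct implication.

Conversely, \eqref{eq:RV} implies that $\beta_n$ converges in law to $\Pi$ \cite[Proposition 2.1]{DE11}. So the pairs $(\beta_n,\Pi)$ are tight. Let $(\Pi',\Pi'')$ be a subsequential limit in law. Both components are distributed as $\Pi$. By continuity and the hypothesis, they have the same order statistics almost surely. Theorem \ref{th:rec} i) gives $\Pi'=\Pi''$. Thus the distance between $\beta_n$ and $\Pi$ tends to zero in probability.
\end{pf}

\section{Finitely many order statistics}

Theorem 5.1 of \cite{DE11} concerns a fixed number $r$ of order statistics. We now bound what any procedure can learn from them about the atom $Y_1$. For $\varepsilon\geq0$, define
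\[
e_r(\varepsilon)=\inf_\Psi\ \bP\big[\|\Psi(M^1,\dots,M^r)-\log Y_1\|>\varepsilon\big],
\]
where the infimum is over all Borel maps with values in $\C(T)$. The case $\varepsilon=0$ is exact recovery. Put $\Gamma_*=\max_{t\in T}\Gamma(t_0,t)$.

\begin{theo}\label{th:risk}
Assume (A) and $p\geq2$. For every $\varepsilon\geq0$, we have $e_r(\varepsilon)>0$ for all $r$, and
\[
\lim_{r\to\infty}\frac{\log e_r(\varepsilon)}{(\log r)^2}=-\frac1{2\Gamma_*}.
\]
\end{theo}

In other words, the number of order statistics needed to reach error probability $\delta$ is
\[
\exp\big\{(1+o(1))\sqrt{2\Gamma_*\log(1/\delta)}\big\},\qquad\delta\to0,
\]
and allowing a fixed error $\varepsilon$ does not change this exponent.

\begin{pf}{Theorem \ref{th:risk}}
Fix $\eta\in(0,1/2)$.
\begin{itemize}
\item Lower bound.\\
Choose $t_1\in T$ with $\Gamma(t_0,t_1)=\Gamma_*$. Write $W=\lambda W(t_1)+W^\perp$, where $\lambda(t)=\E[W(t)W(t_1)]/\Gamma_*$ and $W^\perp$ is independent of $W(t_1)$. Let $B$ be a ball centered at $t_1$ such that $t_0\notin B$ and $\lambda\geq1-\eta$ on $B\cap T$. Let $h\geq0$ be smooth and supported in $B$, with $h(t_1)=2\varepsilon+1$.

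Let $\check m^r$ be the $r$-th order statistic of $(f_i)_{i\geq2}$, and choose $C_0$ with $c_-e^{C_0}=2$. By \eqref{eq:count}, with probability tending to one, at least $r+1$ of the $f_i$ satisfy $\min f_i\geq-\log r-C_0$. Hence the event
\[
E_r=\{U_1\leq1,\ \min\check m^r\geq-\log r-C_0\}
\]
has probability bounded away from zero for large $r$. It is independent of $W_1$. Define
\[
A_r=\big\{g\in\C(T):\ g(t_0)=0,\ g<-\log r-C_0-1\text{ on }B\cap T\big\}.
\]

Fix a procedure $\Psi$. Condition on all the variables other than $W_1$, and suppose that $E_r$ occurs. Let $\mathcal E$ be the set of values of $W_1$ for which the error of $\Psi$ exceeds $\varepsilon$. If $g\in A_r$, the two values $W_1=g$ and $W_1=g-h$ produce the same $M^1,\dots,M^r$. Indeed, in both cases $f_1<\check m^r$ on $B\cap T$, and $h$ vanishes elsewhere. The two corresponding functions $f_1$ differ by $2\varepsilon+1$ at $t_1$. So $g\in\mathcal E$ or $g-h\in\mathcal E$. By \eqref{eq:CM},
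\[
2\,\bP[W\in\mathcal E]=\E\big[\mathbf 1_{\mathcal E}(W)+\mathbf 1_{\mathcal E}(W-h)L_h\big]\geq\E\big[\mathbf 1_{A_r}(W)\min(1,L_h)\big].
\]
It follows that, for every $K>0$,
\begin{equation}\label{eq:lecam}
e_r(\varepsilon)\geq\tfrac12\,\bP[E_r]\;r^{-K}\big(\bP[W\in A_r]-\bP[L_h<r^{-K}]\big).
\end{equation}

Choose $C_1\geq|C_0|$ with $\bP[\|W^\perp\|\leq C_1]\geq1/2$. Then
\begin{align*}
\bP[W\in A_r]&\geq\frac12\,\bP\Big[W(t_1)<-\frac{\log r+2C_1+1}{1-\eta}\Big]\\
&=\exp\Big\{-\frac{(1+o(1))(\log r)^2}{2(1-\eta)^2\Gamma_*}\Big\}.
\end{align*}
On the other hand,
\[
\bP[L_h<r^{-K}]\leq\exp\Big\{-\frac{(1+o(1))K^2(\log r)^2}{2\|h\|_{\cH}^2}\Big\}.
\]
For $K$ fixed and large enough, the second probability is negligible compared with the first. Then \eqref{eq:lecam} gives
\[
\liminf_{r\to\infty}\frac{\log e_r(\varepsilon)}{(\log r)^2}\geq-\frac1{2(1-\eta)^2\Gamma_*}.
\]
Since $e_r(\varepsilon)$ is nonincreasing in $r$, it is positive for every $r$.

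\item Upper bound.\\
Put $y=(1-\eta)\log r$. By Theorem \ref{th:rec} ii),
\[
e_r(\varepsilon)\leq\bP[\max m^r\geq-y]+\bP[\min f_1\leq-y].
\]
By \eqref{eq:count}, the first term is at most the probability that a Poisson variable with mean $c_+r^{1-\eta}$ is at least $r$. This is bounded by $(ec_+r^{-\eta})^r$. The second term is at most
\[
\bP[U_1\leq-\eta\log r]+\bP\big[\min W\leq-(1-2\eta)\log r+\Gamma_*/2\big].
\]
The first of these probabilities equals $\exp(-r^\eta)$. The largest variance of $W$ is $\Gamma_*$, so Borell's inequality bounds the second by
\[
\exp\Big\{-\frac{(1+o(1))(1-2\eta)^2(\log r)^2}{2\Gamma_*}\Big\}.
\]
\end{itemize}
Letting $\eta\to0$ in the two bounds completes the proof.
\end{pf}

\section{Brownian case}

We end with an example showing that the hypotheses of Sections 4 and 5 cannot simply be removed. Its mechanism is the classical exchange of colliding Brownian particles \cite{H65}. Take $t_0=0$ and
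\[
\Gamma(s,t)=|s^{(1)}-t^{(1)}|,
\]
where $t^{(1)}$ is the first coordinate of $t$. For $p=1$, Assumption (A) holds with $H=1/2$. For $p\geq2$, the H\"older bound in (A) holds with $H=1/2$, but the spectral bound fails. In both cases Theorem 6.1 of \cite{DE11} provides log-normal arrays satisfying \eqref{eq:RV}.

\begin{prop}\label{pr:bm}
For this variogram and every $p\geq1$, there is a point process $\Pi'$ with the same law as $\Pi$ and almost surely the same order statistics, such that $\bP[\Pi'\neq\Pi]>0$. Moreover, $\inf_re_r(\varepsilon)>0$ for every $\varepsilon\geq0$, and the equivalence in Theorem \ref{th:conv} fails.
\end{prop}

\begin{pf}{Proposition \ref{pr:bm}}
We view the $f_i$ as functions of $t^{(1)}\in[0,1]$. Given the $U_i$, they are independent Brownian motions with the same drift. Let $\tau$ be the first time at which $f_1=f_2$. On $\{\tau<1\}$, exchange these two paths after $\tau$, and call $\Pi'$ the resulting point process. The order statistics are unchanged. By the strong Markov property, so is the law.

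The event $\{\tau<1,\ |f_1(1)-f_2(1)|>2\varepsilon\}$ has some probability $q>0$. On it, the logarithms of the atoms of $\Pi$ and $\Pi'$ that are largest at $0$ are more than $2\varepsilon$ apart. Any function of the order statistics then has error larger than $\varepsilon$ for one of the two. Hence $e_r(\varepsilon)\geq q/2$ for all $r$.

Finally, by Skorokhod's representation theorem, an array satisfying \eqref{eq:RV} can be realized together with $(\Pi,\Pi')$ in such a way that $\beta_n\to\Pi'$ almost surely. Then $M_n^r\to M^r$ for every $r$, but $\beta_n$ does not converge in probability to $\Pi$.
\end{pf}

For $p\geq2$, this failure disappears under an arbitrarily small isotropic perturbation. For every $\delta>0$, the variogram $|s^{(1)}-t^{(1)}|+\delta|s-t|$ satisfies (A) with $H=1/2$, so that Theorems \ref{th:rec}, \ref{th:conv} and \ref{th:risk} apply to it.

\end{document}
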